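\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath,fullpage}
\newcommand{\f}[1]{\mathcal{#1}}
\newcommand{\ALC}{\f{ALC}}
\newcommand{\hALC}{\mathit{horn}\ALC}
\newcommand{\HORN}{\textsc{Horn}}
\newcommand{\FOL}{\textsc{Fo}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\hspace*{\fill}$\clubsuit$}
\title{The Horn Fragment of $\ALC$ Has No Regular Grammar\\ and No Finite-Variable Horn Syntax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Horn description logics aim at what an expressive description logic has in common with first-order Horn logic. Jung, Papacchini, Wolter and Zakharyaschev asked whether some syntax captures this common part exactly for $\ALC$. We show that three natural kinds of syntax cannot. First, for every $n$, some $\ALC$ concept over a fixed vocabulary is equivalent to a Horn formula but to none with $n$ variables, even if infinite conjunctions and arbitrary positive existential premises are allowed. Second, no regular tree grammar generates, up to equivalence, exactly the Horn $\ALC$ concepts, already with one role name. Third, neither does any grammar of bounded width that treats infinitely many role names alike and whose constructors look only forward along roles. All three results also hold for TBoxes. The main tool is a simulation between multisets and points.
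\end{abstract}

\section{Introduction}

Much of the tractability of lightweight description logics (DLs) is due to their lack of disjunction. Thorne \cite{Thorne} approaches this property, for \textsc{DL-Lite}$_{R,\sqcap}$, in two ways: \textit{(i)} through the containment of the logic in first-order Horn logic and \textit{(ii)} through simulations that relate a {\em set} of objects to one object, an idea of Kurtonina and de Rijke \cite{KR}. It is natural to ask how far this can be taken. Is there a concept language that expresses {\em all} the $\ALC$ concepts that are equivalent to Horn formulas, and only those? We call these concepts {\em Horn}.

The standard candidate is $\hALC$ \cite{HMS}, whose modal counterpart was introduced by Sturm \cite{Sturm} with this aim. Jung, Papacchini, Wolter and Zakharyaschev \cite{JPWZ} characterized it by set-to-point simulations, following earlier characterizations of $\f{EL}$ and \textsc{DL-Lite} \cite{LPW}. They showed that it misses the Horn concept $(\exists R.\top\sqcap\forall R.A)\to B$. They then studied two larger languages, $\hALC_\nabla$ and the Horn guarded fragment, and asked whether a syntactic extension of $\hALC$ can capture the intersection of $\ALC$ and Horn logic. Their separations concern particular languages. We rule out whole classes of languages.

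Our first contribution concerns languages that are Horn because of their translation into first-order logic (\FOL). All of the above translate with two variables, if positive existential premises and the like are allowed. We prove that no number of variables is enough (Theorem~\ref{t:var}). In particular, the Keisler--Galvin preservation theorem fails for $\FOL^n$ for every $n\geq2$, and the counterexamples lie in $\FOL^2$. Failures of the {\L}o\'s--Tarski theorem in finite-variable logics are known \cite{ABN,GR}. We know of no such result for Horn formulas with arbitrary quantifiers.

Our second contribution concerns languages given by a grammar, whatever the reason why their concepts are Horn. We exclude all regular tree grammars, that is, ordinary BNF definitions, already for one role name (Theorem~\ref{t:reg}). We also exclude grammars with arbitrary forward-looking constructors, which may copy their arguments and need not be first-order, provided that they have bounded width and treat all role names alike (Theorem~\ref{t:gram}).

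The reason is that Horn concepts can count the factors of a product. Whether a point behaves like a product of given points depends therefore on a {\em multiset} of these points, and a bounded syntax keeps track of only a few sums of its multiplicities. Much as in \cite{CFI}, we hide a defect and move it whenever it is about to be inspected. The difficulty is to do so forever without any multiplicity becoming negative. We overcome it with the boundedness of successive orthogonal projections \cite{ADW,Meshulam}.

Section~\ref{s:pre} fixes the terminology. Section~\ref{s:count} builds Horn concepts that count, and Section~\ref{s:defect} proves the lemma on multisets. Section~\ref{s:var} treats variables and Section~\ref{s:gram} grammars. Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We assume infinitely many concept names and role names. $\ALC$ {\em concepts} are given by
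\[ C ::= \top \mid A \mid \neg C \mid C\sqcap C' \mid \exists R.C, \]
with the usual abbreviations and semantics. We write $\exists R^j.C$ and $\forall R^j.C$ for $j$ nested quantifiers. A {\em TBox} is a finite set of {\em assertions} $C\sqsubseteq C'$. Concepts and assertions are identified with their standard translations into $\FOL^2$. Names that we do not mention when defining an interpretation are empty in it. We put $[N]:=\{1,\dots,N\}$.

A {\em Horn formula} is built with $\wedge$, $\exists$ and $\forall$ from clauses $\alpha_1\wedge\dots\wedge\alpha_k\to\alpha$, where the $\alpha_i$ are atoms, possibly equalities, and $\alpha$ is an atom or $\bot$. A concept or assertion is {\em Horn} if it is equivalent to a Horn formula. If $C$ is Horn and $E$ is a concept name, then $E\sqsubseteq C$ is Horn, since the premise can be pushed into the clauses.

Let $\mathfrak F$ be a proper filter on a set $I$. The elements of the {\em reduced product} $\prod_{i\in I}\f I_i/\mathfrak F$ are the functions $g$ with $g(i)\in\Delta^{\f I_i}$, modulo agreement on a set in $\mathfrak F$. An atom holds in it iff it holds at a set of indices in $\mathfrak F$. For $\mathfrak F=\{I\}$ this is the {\em direct product}. We call $\f P(I)/\mathfrak F$ the {\em index algebra}. A reduced product of pointed interpretations is pointed in the obvious way.

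\begin{proposition}\label{p:kg}
{\bf (Keisler \cite{Keisler}, Galvin \cite{Galvin})}
A \FOL\ formula is equivalent to a Horn formula iff it is preserved under reduced products.
\end{proposition}

\begin{lemma}\label{l:hull}
Fix a finite vocabulary. Let $\f C$ be a set of pointed interpretations and $G$ a concept true at every reduced product of members of $\f C$. Then some Horn concept is true at all members of $\f C$ and entails $G$.
\end{lemma}

\proof Let $k$ be the role depth of $G$. There are finitely many $k$-bisimilarity classes, and each is defined by a concept \cite{GO}. Let $C$ define the union of the classes that contain a reduced product of members of $\f C$. Then $C$ is true at all members of $\f C$ and entails $G$. Replacing the factors of a reduced product by $k$-bisimilar ones yields a $k$-bisimilar result, because moves can be answered index by index. Moreover, a reduced product of reduced products is isomorphic to a reduced product of their factors \cite[Section~6.2]{CK}. So $C$ is preserved under reduced products, and Proposition~\ref{p:kg} applies. \qed

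\section{Counting with Horn Concepts}\label{s:count}

The {\em counter} $\f M$ has three {\em states} $u$ (unused), $f$ (firing) and $o$ (over), with
\[ P^{\f M}:=\{(u,u),(u,f),(f,o),(o,o)\},\qquad A^{\f M}:=\{u,o\}. \]
Put $F_0:=\top$ and $F_{k+1}:=\exists P.(\neg A\sqcap F_k)$. The {\em size} of an element of a Boolean algebra is the supremum of the $k$ such that it lies above $k$ pairwise disjoint nonzero elements. An element of finite size $k$ is a join of exactly $k$ atoms.

\begin{lemma}\label{l:count}
An element $g$ of a reduced power of $\f M$ satisfies $F_k$ iff $\{i\mid g(i)=u\}$ has size at least $k$ in the index algebra.
\end{lemma}

\proof Given disjoint nonzero subsets $I_1,\dots,I_k$ of this set, let the indices in $I_t$ fire at step $t$. Conversely, let $g,g_1,\dots,g_k$ be a path that witnesses $F_k$. On some $I'\in\mathfrak F$ it is a path of $\f M$ at every index. The sets $\{i\in I'\mid g_t(i)=f\}$ are nonzero, pairwise disjoint and contained in $\{i\mid g(i)=u\}$. \qed

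\begin{example}
The point $(u,u)$ of $\f M^2$ satisfies $F_2$ and the point $u$ of $\f M$ does not, although both have the set of components $\{u\}$. \ex
\end{example}

A {\em counting family} consists of pointed interpretations $(\f I_x,a)$, for $x\in\{0,1\}^N$, and concepts $G_{j,k}$, for $j\in[N]$ and $k\geq0$, over a finite vocabulary, with the following property. A reduced product of $(\f I_{x^i},a)$, $i\in I$, satisfies $G_{j,k}$ iff $\beta_j:=\{i\mid x^i_j=1\}$ has size at least $k$ in the index algebra. The {\em sum} of a finite direct product $\prod_t\f I_{x^t}$ is the vector $\sum_t x^t$.

\begin{lemma}\label{l:sep}
Consider a counting family and an integer $p\geq2$. Let $V:=\{x\in\{0,1\}^N\mid p\text{ divides }\sum_jx_j\}$, and let $c\in\mathbb N^N$ be such that $p$ does not divide $\sum_jc_j$. Then some Horn concept is true at all $(\f I_x,a)$ with $x\in V$ and false at every finite direct product with sum $c$.
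\end{lemma}

\proof Let $G$ be the negation of the conjunction of all $G_{j,c_j}\sqcap\neg G_{j,c_j+1}$. It is false at the products with sum $c$. Suppose it is false at a reduced product with all $x^i\in V$. Then each $\beta_j$ is a join of $c_j$ atoms. Every atom lies below $\{i\mid x^i=x\}$ for exactly one $x\in V$, and it lies below $\beta_j$ iff $x_j=1$. So every atom contributes a multiple of $p$ to $\sum_jc_j$, a contradiction. Now apply Lemma~\ref{l:hull}. \qed

\section{Multisets with a Moving Defect}\label{s:defect}

The next lemma is a variant of a theorem of Meshulam \cite{Meshulam}, proved for hyperplanes in \cite{ADW}. We include a proof of the uniform version that we need. We write $\Pi_U$ for the orthogonal projection onto $U$.

\begin{lemma}\label{l:proj}
Let $\f U$ be a finite set of linear subspaces of a Euclidean space and let $\gamma\geq0$. There is a $\lambda$ such that $\|y_t\|\leq\|y_0\|+\lambda$ for every sequence with
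\[ y_t=(1-\Pi_{U_t})y_{t-1}+r_t,\qquad U_t\in\f U,\quad r_t\in U_t,\quad\|r_t\|\leq\gamma. \]
\end{lemma}

\proof We first find a $\theta<1$, depending only on $\f U$, such that every product $(1-\Pi_{U_t})\cdots(1-\Pi_{U_1})$ has norm at most $\theta$ on $W_t$, where $W_i:=U_1+\dots+U_i$. Let $w=w_0\in W_t$ be a unit vector. Put $w_i:=(1-\Pi_{U_i})w_{i-1}$, $a_i:=\|\Pi_{W_i}w\|$ and
\[ \epsilon^2:=1-\|w_t\|^2=\textstyle\sum_i\|\Pi_{U_i}w_{i-1}\|^2. \]
The first $i$ maps fix $W_i^\perp$ pointwise and do not increase norms, so $\|w_i-w\|\leq2a_i$. Hence $\|\Pi_{U_{i+1}}w\|\leq\epsilon+2a_i$. The expression $\|\Pi_{W_i}\cdot\|+\|\Pi_{U_{i+1}}\cdot\|$ is a norm on $W_{i+1}$, and only finitely many pairs of subspaces arise. Thus $a_{i+1}\leq\kappa(3a_i+\epsilon)$ for a constant $\kappa$. Now $a_0=0$, $a_t=1$, and $a_i$ changes only when $\dim W_i$ grows. So $\epsilon$ is bounded below by a positive constant, which gives $\theta$.

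By linearity we may assume $y_0=0$. We find, by induction on $k$, a bound $\lambda_k$ for all sequences whose subspaces span a space $W$ of dimension at most $k$. Take $\lambda_0=0$. For $k>0$ and $W\neq0$, cut the sequence into consecutive shortest segments that span $W$, followed by a remainder that does not. A segment without its last step spans a smaller space. So a segment takes $y\in W$ to a vector of $W$ of norm at most $\theta\|y\|+\lambda_{k-1}+\gamma$, and the remainder adds at most $\lambda_{k-1}$. We can take $\lambda_k:=(\lambda_{k-1}+\gamma)/(1-\theta)+\lambda_{k-1}$. \qed

\medskip
Given $s\geq2$, put $q:=s^2$ and $M:=q!$, choose a prime $p>q$, and put $N:=q(p+2)$. Let $V$ be as in Lemma~\ref{l:sep} and let $\delta_1,\dots,\delta_N$ be the unit vectors. For $y\in\mathbb R^V$ put $\mu(y):=\sum_{x\in V}y(x)\,x$. For a partition $\pi$ of $V$, we write $y\equiv_\pi y'$ if $y$ and $y'$ have the same sum over each cell of $\pi$. An {\em $s$-partition} is a partition of $V$ with at most $s$ cells.

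\begin{lemma}\label{l:key}
There is a finite set $\f W$ of pairs $(\pi,z)$, with $\pi$ an $s$-partition, $z\in\Z^V$ and $\sum_xz(x)=0$, that contains $(\{V\},0)$ and has the following property. For every $(\pi,z)\in\f W$, every $s$-partition $\pi'$ and every $L\subseteq[N]$ with $|L|\leq s$, there are $(\pi',z')\in\f W$ and $j\in[N]\setminus L$ with
\[ z'\equiv_\pi z\qquad\text{and}\qquad\mu(z')=M(\delta_1-\delta_j). \]
\end{lemma}

\proof ({\bf Free indices}) Let $\pi$ be a $q$-partition. Consider the group
\[ \Gamma_\pi:=\Z^N/\{\mu(z)\mid z\in\Z^V,\ z\equiv_\pi0\}. \]
Vectors in the same cell have the same image in $\Gamma_\pi$, so $V$ has at most $q$ images.

Suppose there are $q$ disjoint pairs $\{j,j'\}$ whose differences $\delta_j-\delta_{j'}$, say $g_1,\dots,g_q$, have order greater than $q$ (possibly infinite) in $\Gamma_\pi$. Take the vectors of $V$ whose support consists of one index from each pair and $p-q$ fixed other indices. Their images form a translate of $\{0,g_1\}+\dots+\{0,g_q\}$. A nonempty set with at most $q$ elements is not closed under adding $g_i$, so this sum has at least $q+1$ elements, a contradiction.

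A maximal family of such pairs therefore leaves more than $N-2q=qp$ indices uncovered, and $M\delta_j$ has the same image for all of them. Call $j$ {\em free} for $\pi$ if $M\delta_j$ has this image. As $qp>N/2$, the image is uniquely determined, and an index that is free for a refinement of $\pi$ is free for $\pi$.

Now take vectors of $V$ with $0,p,\dots,qp$ ones, all at free indices. Two of them have the same image. Multiplying by $M$, we see that $\delta_j$ has finite order for every free $j$. Dividing by this order, we obtain:
\begin{equation}\label{e:real}
\text{if $j$ is free for $\pi$, then }\mu(w)=M\delta_j\text{ for some }w\in\mathbb R^V\text{ with }w\equiv_\pi0.
\end{equation}

({\bf One move}) Call $y\in\mathbb R^V$ {\em $\pi$-good} if $\mu(y)=M\delta_1$ and, for some $j$ free for $\pi$, there is a $z\in\Z^V$ with $z\equiv_\pi y$ and $\mu(z)=M(\delta_1-\delta_j)$. By the definition of $\Gamma_\pi$, such a $z$ then exists for every free $j$. A vector that is good for a partition is good for all coarser ones. Put $U_\pi:=\{r\in\mathbb R^V\mid r\equiv_\pi0,\ \mu(r)=0\}$.

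Let $y$ be $\pi$-good and let the $q$-partition $\rho$ refine $\pi$. Choose $j$ free for $\rho$, a corresponding $z\equiv_\pi y$, and $w\equiv_\rho0$ as in (\ref{e:real}). Then $y':=z+w$ is $\rho$-good and $y'-y\in U_\pi$. Both facts persist when an integer vector of $U_\pi$ is added to $y'$. These vectors span $U_\pi$, which is defined by integer equations. So we can arrange that $\|\Pi_{U_\pi}y'\|\leq\gamma$, for a constant $\gamma$ that depends only on $s$. We then have
\begin{equation}\label{e:move}
y'=(1-\Pi_{U_\pi})y+r,\qquad r\in U_\pi,\quad\|r\|\leq\gamma.
\end{equation}
For $s$-partitions $\pi$ and $\pi'$, a {\em move} leads from $(\pi,y)$ to $(\pi',y')$, where $y'$ is obtained in this way for the coarsest common refinement $\rho$ of $\pi$ and $\pi'$.

({\bf Finiteness}) Every index is free for $\{V\}$, because each $\delta_j-\delta_{j'}$ is a difference of vectors of $V$. So (\ref{e:real}), with $j=1$, gives a $\{V\}$-good $y_0$, witnessed by $z=0$. By (\ref{e:move}) and Lemma~\ref{l:proj}, the vectors reachable by moves from $(\{V\},y_0)$ form a bounded set.

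For each move $(\pi,y)\to(\pi',y')$ from a reachable pair and each $j$ free for its $\rho$, there is a $z'\in\Z^V$ with $z'\equiv_\rho y'$ and $\mu(z')=M(\delta_1-\delta_j)$. Choose it as a function of $\rho$, $j$ and the cell sums of $y'$. These sums are bounded integers, so finitely many $z'$ are chosen. Let $\f W$ consist of $(\{V\},0)$ and all the resulting pairs $(\pi',z')$.

If $(\pi,z)\in\f W$, then $z\equiv_\pi y$ for some reachable $(\pi,y)$. Given $\pi'$ and $L$, make a move to $(\pi',y')$ and choose $j\notin L$ free for $\rho$. The corresponding $z'$ satisfies $z'\equiv_\pi y'\equiv_\pi y\equiv_\pi z$. All these vectors have total sum $0$, since $y_0$ does. \qed

\medskip
Let $b$ bound all $|z(x)|$ for $(\pi,z)\in\f W$. Given an integer $T\geq b+M$, we put
\[ K:=T|V|,\qquad c:=M\delta_1+T\textstyle\sum_{x\in V}x. \]
Then $p$ does not divide $\sum_jc_j$. Since $0\in V$, we have $0\leq c_j\leq K$, so $c$ is a sum of $K$ vectors of $\{0,1\}^N$. A sequence of $K$ vectors of $V$ {\em realizes} $z$ if each $x$ occurs $T+z(x)$ times in it. A sequence that realizes the $z'$ of the lemma has sum $c-M\delta_j$. This agrees with $c$ except at the {\em defect} $j\notin L$.

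\section{Multiset Simulations}\label{s:var}

A {\em premise} is a \FOL\ formula that is true in each factor whenever it is true in a finite direct product. Atoms are premises, and premises are closed under $\wedge$, $\vee$, $\exists$ and $C\mapsto\exists R.\top\sqcap\forall R.C$. The logic $\HORN^n$ has the variables $v_1,\dots,v_n$ and the formulas
\[ \phi ::= \alpha\mid\bot\mid\textstyle\bigwedge\Phi\mid\chi\to\phi\mid\exists v_i\,\phi\mid\forall v_i\,\phi. \]
Here $\alpha$ is an atom, $\Phi$ is any set of formulas, and $\chi$ is a premise with free variables among $v_1,\dots,v_n$ and any number of bound ones. Every Horn formula with $n$ variables belongs to $\HORN^n$, and both $\hALC$ and $\hALC_\nabla$ translate into $\HORN^2$.

Fix $n\geq1$ and apply Section~\ref{s:defect} with $s:=2\cdot6^n$. For $j\in[N]$, $e\in\{0,1\}$ and $0\leq i\leq n$, the {\em branch} $(j,e,i)$, of {\em length} $j$ and {\em bit} $e$, consists of:
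\begin{itemize}
\item a copy of $\f M$, whose {\em entry} is $u$ if $e=1$ and $o$ if $e=0$, and
\item a {\em tail} of $j$ new points, which form a $Q$-path of $j$ edges starting at the entry.
\end{itemize}
For $x\in\{0,1\}^N$, let $\f I_x$ be the disjoint union of all branches and a {\em root} $a$, with an $R$-edge from $a$ to every entry. The name $E$ holds at $a$ only. The name $B$ holds at the last tail points of the branches $(j,x_j,0)$, for $j\in[N]$. Thus only $B$ depends on $x$. The concept $\exists Q^j.B$ singles out the entry of $(j,x_j,0)$ among the entries, also in reduced products. By Lemma~\ref{l:count}, we obtain a counting family with
\[ G_{j,k}:=\exists R.(\exists Q^j.B\sqcap F_k). \]
Let $\Delta$ be the common domain, and put $d:=|\Delta|\geq6$, $H:=2b+M+1$ and $T:=b+d^n(dH+2b)$.

Consider a product $\prod_{t\in[K]}\f I_{x^t}$. When its root is removed, it falls into connected {\em pieces} of two kinds.
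\begin{itemize}
\item Every $K$-tuple of branches gives a {\em block}. Its {\em length} $\ell$ is the least length of these branches. It consists of the product of their counters, entered at the tuple of entries, and of the tuples of $k$-th tail points for $k\in[\ell]$.
\item All other tuples lie on {\em stray paths}. These are finite $Q$-paths, possibly single points, on which no other name holds, except possibly $B$ at the last point.
\end{itemize}
A piece is {\em marked} if it has a point in $B$. There is exactly one marked block of each length $\ell$, given by the branches $(\ell,x^t_\ell,0)$. The {\em type} of a piece records its kind, its length, whether it is marked and, for a block, the number of $u$'s in its entry. By an isomorphism of blocks we always mean one that acts on $\f M^K$ by permuting coordinates. Pieces of the same type are isomorphic.

A {\em population} $\bp$ is a sequence of $K$ {\em members} $(x^t,\eta^t)$, where $x^t\in\{0,1\}^N$ and $\eta^t\colon\{v_1,\dots,v_n\}\to\Delta$. A member stands for $\f I_{x^t}$ under the assignment $\eta^t$, and $\bp$ stands for their product under the product assignment. A piece is {\em occupied} if it contains the value of a variable. A {\em similarity} between two populations is an isomorphism between the subinterpretations formed by their roots and occupied pieces that respects the values of the variables. We write $\bp\sim\bq$ if there is one.

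The {\em label} of a member $(x,\eta)$ of $\bp$ records the following, for each variable $v$ whose value in $\bp$ lies in a block: the bit of the branch of $\eta(v)$ and, if the value lies in the counter, the state of $\eta(v)$. There are at most $6^n$ labels.

\begin{lemma}\label{l:sim}
\textit{(i)} A similarity between $\bp$ and $\bq$ extends to any further stray path, and to any further block of length $\ell$ if the sums of $\bp$ and $\bq$ agree at $\ell$. If the sums are equal, it extends to an isomorphism of the products.
\textit{(ii)} If $\bp$ and $\bq$ have the same set of members, and each label occurs equally often in both, then $\bp\sim\bq$.
\end{lemma}

\proof \textit{(i)} It suffices to show that the relevant types occur equally often in both products. The products differ only in $B$. The marked stray paths correspond to the non-constant tuples $(j_t)\in[N]^K$ and have length $\min_tj_t$, whatever the $x^t$ are. The type of the marked block of length $\ell$ is determined by $\sum_tx^t_\ell$.

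\textit{(ii)} The set of members determines, for each variable, whether its value is the root, lies in a counter, or lies at a given position of a tail or stray path. It also determines the length and marking of its piece, and which variables share a piece. Indeed, each of these is a Boolean combination of conditions that are required of all members. A permutation of $[K]$ that matches labels maps the entry and the values of the variables in each occupied counter to their counterparts. \qed

\medskip
Call $\bp$ {\em admissible} if, for some $(\pi,z)\in\f W$, its vectors realize $z$ and each $x\in V$ has a member $(x,\eta)$, its {\em home}, such that:
\begin{itemize}
\item each home occurs at least $H$ times in $\bp$, and
\item vectors in the same cell of $\pi$ have homes with the same label.
\end{itemize}
Given $\pi'$ and $L$, take $z'$ from Lemma~\ref{l:key} and change the multiplicity of the home of each $x$ by $z'(x)-z(x)$. We call the result $\bp'$ the {\em exchange} of $\bp$ for $\pi'$ and $L$. It realizes $z'$. Each change is at most $2b<H$, so $\bp'$ has the same set of members as $\bp$. Since $z'\equiv_\pi z$, each label occurs as often as before. Hence $\bp'\sim\bp$.

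The next lemma says that similarity is a simulation from the multiset of members of an admissible population to a product with sum $c$.

\begin{lemma}\label{l:main}
Let $\bp$ be admissible, let $\bq$ have sum $c$, and let $\bp\sim\bq$. If all members of $\bp$ satisfy $\phi\in\HORN^n$, then $\bq$ satisfies $\phi$.
\end{lemma}

\proof By induction on $\phi$. If a population realizes some $z$ from $\f W$, then for each $x\in V$ some member $(x,\eta)$ occurs at least $(T-b)/d^n=dH+2b$ times. We call such members {\em frequent}.
\begin{itemize}
\item $\phi$ is an atom. It holds in the product $\bp$, and by similarity in $\bq$. The cases $\bot$ and $\bigwedge\Phi$ are immediate.

\item $\phi=\chi\to\psi$. Assume that $\bq$ satisfies $\chi$. Let $(0,\eta)$ be the home of the zero vector, and $L$ the set of lengths of the branches that $\eta$ meets. The exchange $\bp'$ for $\{V\}$ and $L$ has sum $c-M\delta_j$ with $j\notin L$, and it contains $(0,\eta)$ more than $M$ times. Replace $M$ of these copies by $(\delta_j,\eta)$. No occupied piece changes, because $\eta$ meets no branch of length $j$. The new population has sum $c$ and is similar to $\bq$. By Lemma~\ref{l:sim} it is isomorphic to $\bq$, so it satisfies $\chi$. Every member of $\bp$ is one of its factors and hence satisfies $\chi$, and therefore $\psi$. By induction hypothesis, $\bq$ satisfies $\psi$.

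\item $\phi=\exists v\,\psi$. Fix a function $m\mapsto m^+$ on the set of members that changes only the value of $v$ and makes $\psi$ true. Applying it throughout gives $\bp^+$. For each $x$ choose a frequent member $(x,\eta_x)$ of $\bp^+$, and let $\pi'$ partition $V$ by their labels. Let $L:=\{\ell\}$ if the value of $v$ in $\bp^+$ lies in a block of length $\ell$, and $L:=\emptyset$ otherwise.

Let $\bp'$ be the exchange of $\bp$ for $\pi'$ and $L$. Then $(\bp')^+$ has the same set of members as $\bp^+$, and it is admissible with homes $(x,\eta_x)$. By Lemma~\ref{l:sim}, the similarity between $\bp'$ and $\bq$ extends to the value of $v$ in $(\bp')^+$. Assign its image to $v$ in $\bq$ and apply the induction hypothesis.

\item $\phi=\forall v\,\psi$. Let $\bq^+$ result from $\bq$ by assigning any element $w$ to $v$. It suffices to find an admissible $\bp^+\sim\bq^+$ whose members differ from members of $\bp$ only at $v$.

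Let $\ell$ be the length of the block of $w$, or $1$ if $w$ lies in no block. Choose frequent members $m_x=(x,\eta_x)$ of $\bp$, and let $\pi'$ partition $V$ by $x_\ell$ and the label of $m_x$. Let $\bp'$ be the exchange for $\pi'$ and $\{\ell\}$. Each $m_x$ occurs at least $dH$ times in it. We obtain $\bp^+$ from $\bp'$ by choosing a value for $v$. There are three cases.
\begin{itemize}
\item $w$ is the root or lies on a stray path. Extend the similarity and give $v$ the preimage of $w$. At least $H$ copies of each $m_x$ receive a common value. They form the new home. The new labels ignore $v$.

\item $w$ lies in a block that is marked or occupied in $\bq$. Extend the similarity to it and consider the corresponding block of $\bp'$. Group the coordinates $t\in[K]$ by their states in its entry and in the values of the variables that lie in its counter. The group of a copy of $m_x$ is determined by the $\pi'$-cell of $x$.

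If $w$ lies on the tail, give $v$ its preimage; all copies of $m_x$ receive the same value and form the new home. Otherwise, we may permute the states of the preimage within each group, since this fixes the entry and the variables. In each group, some state occupies at least a third of the coordinates. Give it to $H$ copies of each $m_x$ in the group, and let these form the new homes.

\item $w$ lies in an unmarked block that is not occupied in $\bq$. Each coordinate has a {\em pattern}, namely the bit of its branch and, if $w$ lies in the counter, its state in $w$. Some pattern occurs at least $K/6\geq H|V|$ times. Distribute the $K$ patterns over the coordinates of $\bp'$ so that this one goes to $H$ copies of each $m_x$, which form the new homes. Let $e_t$ be the bit given to $t$. For some $i\in[n]$, the block of the branches $(\ell,e_t,i)$ contains the value of none of the other $n-1$ variables. It is unmarked and isomorphic to the block of $w$. Give $v$ the point that corresponds to $w$.
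\end{itemize}
In each case $\bp^+\sim\bq^+$, and the label of the new home of $x$ depends only on the $\pi'$-cell of $x$. So $\bp^+$ is admissible. \qed
\end{itemize}

\begin{theorem}\label{t:var}
For every $n\geq1$ there is a Horn $\ALC$ concept $C$, over the concept names $A,B,E$ and the role names $P,Q,R$, such that neither $C$ nor the Horn assertion $E\sqsubseteq C$ is equivalent to a $\HORN^n$ formula, even over finite interpretations.
\end{theorem}

\proof Take $C$ from Lemma~\ref{l:sep}. Let $\bp$ contain each $x\in V$ exactly $T$ times, let $\bq$ have sum $c$, and send all variables to the root in both. Then $\bp$ is admissible, by $(\{V\},0)$, and $\bp\sim\bq$. Both $C$ and $E\sqsubseteq C$ hold in all members of $\bp$ and fail in $\bq$. By Lemma~\ref{l:main}, no $\HORN^n$ formula does so. \qed

\begin{corollary}
For every $n$, some $\FOL^2$ sentence is preserved under reduced products and is not equivalent to any Horn sentence with $n$ variables.
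\end{corollary}

\section{Negative Results for Grammars}\label{s:gram}

A concept $D$ generated by a grammar can be used as a concept or as the assertion $\top\sqsubseteq D$. A grammar is {\em sound for concepts} (resp.\ {\em for assertions}) if all its concepts (resp.\ assertions) are preserved under finite direct products. This holds, in particular, if they are all Horn. It {\em misses} a concept (resp.\ an assertion) if no conjunction, finite or infinite, of its concepts (resp.\ assertions) is equivalent to it.

A {\em constructor} $\mathsf O(r_1,\dots,r_k;X_1,\dots,X_l)$ assigns a set of objects to every interpretation of the concept names, the role variables $r_i$ and the arguments $X_i$. It is {\em forward-looking} if the membership of an object depends only on the isomorphism type of the pointed subinterpretation reachable from it along $r_1,\dots,r_k$. Every $\ALC$ concept in the $r_i$ and $X_i$ defines such a constructor. So do number restrictions, role intersection, transitive closure and fixpoint formulas without inverse roles.

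A {\em uniform grammar} is a set of productions
\[ X(\bar r)::=\mathsf O\big(\bar r_0;X_1(\bar r_1),\dots,X_l(\bar r_l)\big) \]
with a start symbol. Here $\mathsf O$ is forward-looking, $X$ and the $X_i$ are nonterminals, and $\bar r$ and the $\bar r_i$ are possibly empty tuples of role variables. Each node of a derivation assigns arbitrary role names to the variables of its production, subject only to agreeing with its parent on the parameters $\bar r$. The grammar has {\em bounded width} if, for some $m$, every production has at most $m$ role variables and $m$ arguments. It may be infinite, so a schema such as $X::=A$ is allowed. The definitions of $\hALC$ and $\hALC_\nabla$ are of this form. The proof below renames occurrences of names apart, a device also used in \cite{KRS} to delimit the Datalog fragment of a DL.

\begin{theorem}\label{t:gram}
A uniform grammar of bounded width that is sound for concepts misses some Horn $\ALC$ concept. One that is sound for assertions misses some Horn $\ALC$ assertion.
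\end{theorem}

\proof Let $m\geq1$ bound the width. Apply Section~\ref{s:defect} with $s:=4^m$ and $T:=b+M$. Let $\f J_x$ consist of copies $\f M_1,\dots,\f M_N$ of $\f M$ and a root $a$, the only point in $E$. The role name $R_j$ has a single edge, from $a$ to the state $u$ of $\f M_j$ if $x_j=1$, and to its state $o$ otherwise. This is a counting family, with $G_{j,k}:=\exists R_j.F_k$. Take $C$ from Lemma~\ref{l:sep}, and let $\f J$ be a product of $K$ factors with sum $c$.

Suppose that $C$ is not missed. Then some generated $D$ is true at the root of every $\f J_x$, $x\in V$, and false at the root of $\f J$. Fix a derivation of $D$, and let $D_\nu$ be the concept derived at node $\nu$. Let $L_\nu$ be the set of $j$ such that $\nu$ assigns $R_j$ to a variable. Let $\pi_\nu$ partition $V$ by the bits $x_j$, for $j\in L_\nu$, and by the truth values at $(\f J_x,a)$ of the concepts derived at the children of $\nu$. This is an $s$-partition.

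Starting from $(\{V\},0)$ and going down the derivation, Lemma~\ref{l:key} gives pairs $(\pi_\nu,z_\nu)\in\f W$ with defects outside $L_\nu$, such that $z_{\nu'}\equiv_{\pi_\nu}z_\nu$ for each child $\nu'$ of $\nu$. So we can choose sequences $(x^{\nu,t})_{t\in[K]}$ that realize the $z_\nu$ and satisfy:
\begin{itemize}
\item[(a)] $\sum_tx^{\nu,t}_j=c_j$ for $j\in L_\nu$, and
\item[(b)] $x^{\nu',t}$ and $x^{\nu,t}$ lie in the same cell of $\pi_\nu$, for each child $\nu'$ of $\nu$.
\end{itemize}

Parameter passing links the pairs of a node and one of its role variables into classes, which we call {\em threads}. Give every thread that is named by some $R_j$ its own fresh role name. The result is again a derivation, of concepts $D'_\nu$. Let $\f J'_t$ have the same root and counters as the $\f J_x$. In it, the fresh name of a thread through $\nu$ that was named $R_j$ denotes the edge $R_j$ of $\f J_{x^{\nu,t}}$. By (b), this does not depend on the choice of $\nu$. Put $\f J':=\prod_t\f J'_t$.

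Edges of the $R_j$ and of the fresh names start only at roots, and no edge enters a root. Since constructors are forward-looking, $D_\nu$ and $D'_\nu$ therefore have the same extension outside the root, independently of the vectors. This holds in the factors and also in the products. We show, by induction from the leaves, that at the roots:
\begin{itemize}
\item $D'_\nu$ holds in $\f J'_t$ iff $D_\nu$ holds in $\f J_{x^{\nu,t}}$. The role variables of $\nu$ have the same extensions on both sides. So do its arguments, by induction hypothesis and (b).
\item $D'_\nu$ holds in $\f J'$ iff $D_\nu$ holds in $\f J$. The arguments of $\nu$ have the same extensions on both sides, and these are invariant under permuting the coordinates within any $\f M_j^K$. For $j\in L_\nu$, the variables that were named $R_j$ denote on each side one edge into $\f M_j^K$. By (a), its target has $c_j$ entries $u$ and $K-c_j$ entries $o$ on both sides. Permuting coordinates separately in each such $\f M_j^K$ gives an isomorphism between the two inputs of the constructor, and it fixes the root.
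\end{itemize}
Thus the generated concept $D'$ at the top of the new derivation is true at the roots of all $\f J'_t$ and false at the root of their product. This contradicts soundness for concepts.

Suppose now that $E\sqsubseteq C$ is not missed. Then some generated $D$ holds everywhere in each $\f J_x$, $x\in V$, and fails somewhere in $\f J$. By the same construction, $D'$ holds everywhere in each $\f J'_t$ and fails somewhere in $\f J'$. This contradicts soundness for assertions. \qed

\medskip
This proof uses many role names. For ordinary grammars one suffices. A {\em regular tree grammar} has finitely many productions $X::=D$, where $D$ is an $\ALC$ concept in which nonterminals may stand for subconcepts, and each occurrence of a nonterminal is rewritten independently.

\begin{theorem}\label{t:reg}
A regular tree grammar that is sound for concepts (resp.\ assertions) misses some Horn $\ALC$ concept (resp.\ assertion) over the concept names $A,E$ and the single role name $P$.
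\end{theorem}

\proof After adding nonterminals, we may assume that every subconcept occurrence in a derivation is derived from a nonterminal. Write $u^k$ for the point $(u,\dots,u)$ of $\f M^k$. The {\em profile} of $k\geq1$ is the set of all triples consisting of a nonterminal $X$, the set $D^{\f M}$ and the truth value of $D$ at $u^k$, for $D$ derived from $X$. There are finitely many profiles, so some $k<l$ have the same one.

Let $\f I$ consist of the following three parts.
\begin{itemize}
\item A copy of $\f M$.
\item The tree unravelling of $\f M$ from $u$, cut off at depth $l$. Its root $a$ is the only point in $E$.
\item A $P$-path $a,w_1,\dots,w_l,u$ into the copy of $\f M$, where the $w_i$ are new points in $A$.
\end{itemize}
Every path of length $l+1$ ends in $\f M$, and the only such path from $a$ ends at $u$. Every reduced power of $(\f I,a)$ satisfies $G:=F_l\to\forall P^{l+1}.F_l$. Indeed, a path from $a$ has at most one point outside $A$. So $F_l$ yields $l$ disjoint nonzero elements of the index algebra, as in Lemma~\ref{l:count}, and then the constant function $u$ satisfies $F_l$. By Lemma~\ref{l:hull}, some Horn concept $C$ is true at $a$ and entails $G$.

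In the disjoint union of $\f I^l$ and $\f M^k$, redirect the edge from $(w_l,\dots,w_l)$ to $u^l$ so that it leads to $u^k$. Let $\f J$ be the part reachable from the root $(a,\dots,a)$. This root satisfies $F_l$ and $u^k$ does not. So $G$, and hence $C$, fails at the root of $\f J$.

If $C$ is not missed, some generated $D$ is true at $a$ and false at the root of $\f J$. Consider each subconcept occurrence that is the argument of an $(l+1)$-th nested quantifier of $D$. As $k$ and $l$ have the same profile, we can replace it by a concept derived from the same nonterminal, with the same extension in $\f M$, that is true at $u^l$ iff the original is true at $u^k$. The result $D'$ is generated by the grammar. It has the same extension as $D$ in $\f I$, where the replaced occurrences are evaluated only in $\f M$. Its value at the root of $\f I^l$ is the value of $D$ at the root of $\f J$, that is, false. This contradicts soundness for concepts.

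Suppose finally that the grammar is sound for assertions and does not miss $E\sqsubseteq C$. Then some generated $D$ holds everywhere in $\f I$, hence in $\f I^k$ and $\f I^l$, and fails somewhere in $\f J$. Every point of $\f J$ other than the root generates a copy of a generated subinterpretation of $\f I^k$ or $\f I^l$. So $D$ fails at the root. Then $D'$ holds everywhere in $\f I$ but not in $\f I^l$, a contradiction. \qed

\section{Conclusions}\label{s:con}

We have proved that the Horn concepts and assertions of $\ALC$ are not captured \textit{(i)} by Horn formulas with a bounded number of variables, over a fixed vocabulary with three role names, \textit{(ii)} by a uniform grammar of bounded width with forward-looking constructors, or \textit{(iii)} by a regular tree grammar, even over one role name. In particular, adding finitely many $\ALC$-definable constructors and nonterminals to the definition of $\hALC$, uniformly in the role names, will never capture them.

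These results do not exclude a syntax with unboundedly many variables. We also leave open whether \textit{(i)} holds for one role name, and whether \textit{(ii)} has an analogue for constructors with inverse roles, or for finite grammars over a fixed vocabulary whose constructors copy their arguments.

\end{document}
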